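# WHEN LINEAR MULTIPLIERS EXIST DENSELY IN COERCIVE, WEAKLY SEMICONTINUOUS NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Nonconvex vector problems on reflexive spaces are considered whose perturbed objective is bounded above, weakly upper semicontinuous and superlinearly coercive, with values in a Banach space $V$ ordered by a closed normal solid cone. For perturbations in a nonzero Hilbert space, all such problems have global linear Lagrange multipliers on a dense subset of the graph of the efficient value map if and only if $\dim V=\infty$. For perturbations in an infinite-dimensional $L_p$, $1<p<\infty$, the exact condition is that $V$ contain the spaces $\ell_p^n$ uniformly.

## 1. INTRODUCTION

Duality for nonconvex problems is usually obtained by giving up linear multipliers. Balder [2], Dolecki and Kurcyusz [7] and Lindberg [17] replace them by nonlinear functions which act as penalties. Tran Quoc Chien [23] carried Lindberg's theory over to vector optimization. He showed that a *sharp* basic function, under a majorization condition, leaves no duality gap for coercive, weakly upper semicontinuous problems on reflexive spaces. Whether the dual problem has a solution is not addressed there. Later vector theories use augmented Lagrangians [14] or, most recently, convex processes [11].

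The linear basic function $\psi(q,T)=Tq$ is not sharp. The standard existence theorems for linear multipliers rest on convexity or on assumptions which make an image set convex (see [4, 13, 22]), although it is known that matrix multipliers can give better bounds than convexification [8].

We show that the geometry of the objective space can take the place of convexity. Call a problem *admissible* if its perturbed objective is bounded above, weakly upper semicontinuous and superlinearly coercive (Definition 2.2). This is a stronger, global form of the hypotheses of [23, Theorem 2.8]. We ask for which perturbation spaces $Q$ and objective spaces $V$ every efficient value of every admissible problem acquires a compact linear multiplier after an arbitrarily small change of the value and of the parameter. Theorems 4.3 and 5.1 give the following answers.

- For a nonzero Hilbert space $Q$, in particular for finitely many equality constraints, this holds exactly when $\dim V=\infty$.
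- For an infinite-dimensional $Q=L_p(\mu)$, $1<p<\infty$, it holds exactly when $V$ contains the $\ell_p^n$ uniformly.
- It holds for all reflexive $Q$ exactly when $V$ has no finite cotype, as is the case for $C[0,1]$.
- It holds for no nonreflexive $Q$.

This is a nonconvex counterpart of the Brøndsted–Rockafellar density theorem [5]. No differentiability or constraint qualification is assumed. As in the convex case, the small change of the parameter cannot be avoided. To our knowledge the result is new even for one constraint.

The proof alternates a penalization of Ekeland's type [10] with a step that exchanges the penalty for a finite-rank operator. The summation of ever smaller corrections follows Borwein and Preiss [3]. The scalarization is that of Gerth and Weidner [12], augmented as in Steuer and Choo [21]. The exchange step depends on Krivine's theorem [16].

Throughout, all spaces are real and all operators are linear and bounded. $V\ne\{0\}$ is a Banach space ordered by a closed convex cone $V_+$ with an interior point $e$, and the interval $[-e,e]$ is bounded. We take this interval as the unit ball. We write $v\leqq w$ for $w-v\in V_+$ and $v<w$ for $w-v\in\operatorname{int}V_+$. The set
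$$S=\{s\in V^*\mid s(V_+)\subset[0,\infty),\ s(e)=1\}$$
carries the weak\* topology, in which it is compact, and $\|v\|=\max_{s\in S}|s(v)|$. Put
$$m(v)=\min_{s\in S}s(v).$$
Then $v\geqq0$ means $m(v)\ge0$, and $v>0$ means $m(v)>0$. A *contraction* is an operator of norm at most one.

## 2. THE DUAL PROBLEM WITH A LINEAR BASIC FUNCTION

Let $X$ be a reflexive Banach space, $Q$ a Banach space and $\phi\colon X\times Q\to V\cup\{-\infty\}$ a perturbed objective. Its domain $\operatorname{dom}\phi$ is the set where $\phi\neq-\infty$. We consider the problems
$$(\mathrm P_q)\qquad \text{maximize } \phi(x,q)\ \text{ over } x\in X .$$
A pair $(q,v)\in Q\times V$ is *efficient* if $v$ is a maximal element of $\phi(X,q)$ with respect to $\leqq$.

For a fixed $\bar q$, the scheme of [23] with the linear basic function gives the sets
$$D_{\bar q}(v)=\{T\colon Q\to V\mid v+T(q-\bar q)\not<\phi(x,q)\quad\forall(x,q)\in\operatorname{dom}\phi\}$$
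and the dual problem
$$(\mathrm D_{\bar q})\qquad\text{minimize } v\ \text{ subject to } D_{\bar q}(v)\ne\emptyset .$$
Taking $q=\bar q$ shows that no feasible value of $(\mathrm D_{\bar q})$ lies strictly below a value of $(\mathrm P_{\bar q})$.

**2.1. Definition.** A *multiplier* at an efficient pair $(\bar q,\bar v)$ is an operator $T\in D_{\bar q}(\bar v)$, that is, one with
$$m\bigl(\phi(x,q)-\bar v-T(q-\bar q)\bigr)\le0\qquad\forall(x,q)\in\operatorname{dom}\phi .$$
It is *strict* if, moreover, $\phi(x,q)-T(q-\bar q)\geqq\bar v$ implies $q=\bar q$ and $\phi(x,q)=\bar v$.

If a multiplier exists, then $\bar v$ is a weakly minimal value of $(\mathrm D_{\bar q})$. Both problems are then solved, with the same value.

**2.2. Definition.** The function $\phi$ is *admissible* if the following conditions hold.

(A1) Let a bounded net $z_\alpha$ converge weakly to $z$ in $X\times Q$. If $z\in\operatorname{dom}\phi$, then for each $\eta>0$ eventually $\phi(z_\alpha)\leqq\phi(z)+\eta e$. Otherwise, for each $N$ eventually $\phi(z_\alpha)\leqq-Ne$.

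(A2) There is $b\ge0$ with $\phi\leqq be$.

(A3) For each $N>0$ the set $\Omega_N=\{(x,q)\mid\phi(x,q)\geqq-N(1+\|q\|)e\}$ is bounded.

Condition (A3) is automatic when $\operatorname{dom}\phi$ is bounded.

Fix $s_0\in S$; a particular choice will be made in Section 3. For $0\le\delta\le\frac12$ set
$$m_\delta=(1-\delta)m+\delta s_0 .$$
This function is superadditive, monotone and $1$-Lipschitz. It is nondecreasing in $\delta$, and $m_\delta(v+te)=m_\delta(v)+t$.

**2.3. Lemma.** Let $Q$ be reflexive and $\phi$ admissible.

(a) Every level set $\{\phi\geqq w\}$, $w\in V$, is weakly compact.

(b) If $(x,q)\in\operatorname{dom}\phi$, there is an efficient pair $(q,v)$ with $v\geqq\phi(x,q)$.

(c) If $(q_0,v_0)$ is efficient and $\gamma>0$, there is $\beta>0$ such that $\|q-q_0\|\le\beta$ and $\phi(x,q)\geqq v_0-\beta e$ imply $\|\phi(x,q)-v_0\|<\gamma$.

(d) Given $q'\in Q$, $v'\in V$ and $L\ge0$, there is a level set $\Gamma$ such that
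$$m_\delta\bigl(\phi(x,q)-v'-T(q-q')\bigr)+L\|q-q'\|<0$$
whenever $(x,q)\in\operatorname{dom}\phi\setminus\Gamma$, $\|T\|\le L$ and $0\le\delta\le\frac12$.

Proof. (a) The set is bounded by (A3). It is weakly closed by (A1) and the closedness of $V_+$.

(b) If $w$ runs through a chain of finite values of $\phi(\cdot,q)$, the sets $\{x\mid\phi(x,q)\geqq w\}$ are nonempty, nested and weakly compact. They have a common point, so Zorn's lemma applies.

(c) Otherwise choose a violating point $(x_n,q_n)$ for each $\beta=1/n$. By (a), a subnet converges weakly to a point $(x,q_0)$ with $\phi(x,q_0)\geqq v_0$. Efficiency gives $\phi(x,q_0)=v_0$. By (A1), along this subnet eventually $-\frac\gamma2e\leqq\phi(x_n,q_n)-v_0\leqq\frac\gamma2e$, a contradiction.

(d) Outside $\Omega_N$ the left-hand side is at most
$$-\tfrac N2(1+\|q\|)+b+\|v'\|+2L\|q-q'\| ,$$
which is negative for all $q$ if $N$ is large. The bounded set $\Omega_N$ lies in a level set. □

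**2.4. Lemma (penalization).** Let $Q$ be reflexive and $\phi$ admissible. Let $v'=\phi(x',q')\in V$, let $T\colon Q\to V$ have finite rank, and let $\varepsilon>0$, $0<\delta\le\frac12$. Then there is $v''=\phi(x'',q'')\in V$ such that
$$\varepsilon\|q''-q'\|\le m_\delta\bigl(v''-v'-T(q''-q')\bigr),\tag{2.4.1}$$
$$m_\delta\bigl(\phi(x,q)-v''-T(q-q'')\bigr)\le\varepsilon\|q-q''\|\qquad\forall(x,q)\in\operatorname{dom}\phi.\tag{2.4.2}$$

Proof. Consider on $\operatorname{dom}\phi$ the function
$$m_\delta\bigl(\phi(x,q)-v'-T(q-q')\bigr)-\varepsilon\|q-q'\|.$$
It vanishes at $(x',q')$ and is negative outside a level set, by Lemma 2.3(d). On that set it is weakly upper semicontinuous, by (A1) and because $T$ has finite rank. Hence it attains a nonnegative maximum at some $(x'',q'')$, which gives (2.4.1). By superadditivity and maximality, the left-hand side of (2.4.2) is at most
$$m_\delta\bigl(\phi(x,q)-v'-T(q-q')\bigr)-m_\delta\bigl(v''-v'-T(q''-q')\bigr)\le\varepsilon\|q-q'\|-\varepsilon\|q''-q'\| .$$
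The triangle inequality finishes the proof. □

## 3. SUBSPACES TRANSVERSAL TO THE ORDER

Let $1<p\le\infty$. The space $V$ *contains the $\ell_p^n$ uniformly* if there is $C\ge1$ such that for every $n$ some contraction $J\colon\ell_p^n\to V$ satisfies $\|Ja\|\ge\|a\|/C$. By Dvoretzky's theorem [9], every infinite-dimensional $V$ has this property for $p=2$. By the Maurey–Pisier theorem [18], the property for $p=\infty$ means that $V$ has no finite cotype.

We use the finite form of Krivine's theorem ([16, 20]; for $p=\infty$ it is due to James [15]):

*For every $n$ and $\varepsilon>0$ there is $N$ such that, for every norm $\|\cdot\|'$ on $\mathbb R^N$ with $\|\cdot\|_p\le\|\cdot\|'\le2\|\cdot\|_p$, there are disjointly supported vectors $b_1,\dots,b_n$ with*
$$\|a\|_p\le\Bigl\|\sum a_ib_i\Bigr\|'\le(1+\varepsilon)\|a\|_p\qquad\forall a\in\mathbb R^n.$$

A *block subspace* of $\ell_p^N$ is the span of disjointly supported vectors. An $n$-dimensional block subspace is isometric to $\ell_p^n$.

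**3.1. Lemma.** Given $n$, $l$ and $\theta>0$, there is $N$ with the following property. For any $l$ seminorms on $\ell_p^N$ dominated by the norm, there is an $n$-dimensional block subspace on whose unit sphere each of them oscillates by at most $\theta$.

Proof. By iteration it suffices to treat one seminorm $|\cdot|$. Apply Krivine's theorem to $\|\cdot\|'=|\cdot|+\|\cdot\|_p$, asking for many more than $n$ vectors. Their $\ell_p$-norms lie in $[\frac12,1+\varepsilon]$, so $n$ of them have norms which agree up to a factor $1+\varepsilon$. On the span of these, the ratio $\|y\|'/\|y\|_p\in[1,2]$ varies by a factor of at most $(1+\varepsilon)^2$. Take $\varepsilon$ small. □

The next proposition is our substitute for sharpness. Its estimate is one-sided, and the constant $c$ does not depend on the neighbourhood.

**3.2. Proposition.** Suppose that $V$ contains the $\ell_p^n$ uniformly. Then there are $s_0\in S$ and $c>0$ with the following property. For every neighbourhood $U$ of $s_0$ in $S$, every finite set $F\subset V^*$ and every $n$, there is a contraction $J\colon\ell_p^n\to V$ such that $f\circ J=0$ for all $f\in F$ and
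$$\forall a\in\ell_p^n\quad\exists s\in U\colon\quad s(Ja)\ge c\|a\|.\tag{3.2.1}$$

Proof. *Choice of $s_0$.* Put $c_0=1/(2C)$. For a nonempty closed $K\subset S$ write $|v|_K=\max_{s\in K}|s(v)|$. Call $K$ *rich* if for every $n$ some contraction $J\colon\ell_p^n\to V$ satisfies $|Ja|_K\ge c_0\|a\|$.

If $S$ is covered by nonempty closed sets $K_1,\dots,K_l$, one of them is rich. Indeed, given $n$, take $N$ large and a contraction $J\colon\ell_p^N\to V$ with $\|Ja\|\ge2c_0\|a\|$. Apply Lemma 3.1 to the seminorms $|J\cdot|_{K_i}$ with $\theta=c_0$. At a given unit vector of the resulting subspace one of these seminorms is at least $2c_0$, so it is at least $c_0$ on the whole unit sphere. Some index $i$ occurs for infinitely many $n$, and this $K_i$ is rich.

By compactness of $S$, there is therefore a point $s_0$ all of whose closed neighbourhoods are rich. Put $c=c_0/8$.

*The one-sided estimate.* We pass to differences by a Ramsey argument in the manner of Brunel and Sucheston [6]. Take a closed neighbourhood $K\subset U$ of $s_0$, a finite $(c_0/16)$-net $\Sigma$ in the unit sphere of $\ell_p^n$, and an integer $l\geq 2$ with $2/(l-1)\le c_0/4$.

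For large $N$, apply richness to $\ell_p^{Nn}$, the $\ell_p$-sum of $N$ copies of $\ell_p^n$. The restrictions to these copies are contractions $J_1,\dots,J_N\colon\ell_p^n\to V$ with
$$|(J_i-J_j)a|_K\ge c_0\|a\|\qquad(i\ne j).$$
Colour each quadruple $i<j<k<h$ by the set of those $a\in\Sigma$ for which
$$\max_{s\in K}s\bigl((J_i-J_j-J_k+J_h)a\bigr)\ge\tfrac34c_0 .$$
For $N$ large, Ramsey's theorem gives $2l+2$ indices all of whose quadruples have the same colour.

This colour is the whole of $\Sigma$. To see this, fix $a\in\Sigma$, let $i<j$ be the two middle indices, and choose $s\in K$ with $|s((J_i-J_j)a)|\ge c_0$. All the numbers $s(J_ka)$ lie in $[-1,1]$, so among any $l$ of them two differ by at most $c_0/4$. If $s((J_i-J_j)a)\ge c_0$, choose such a pair $k<h$ among the last $l$ indices and use the quadruple $i<j<k<h$. Otherwise choose it among the first $l$ indices and use $k<h<i<j$. In both cases $a$ belongs to the colour.

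For any one of these quadruples $i<j<k<h$, the contraction $J=\frac14(J_i-J_j-J_k+J_h)$ thus satisfies $\max_{s\in K}s(Ja)\ge\frac3{16}c_0$ on $\Sigma$. Hence this maximum is at least $c$ on the unit sphere, which is (3.2.1).

*Annihilation of $F$.* Carry out the preceding construction in dimension $n(|F|+1)$ and divide the coordinates into $n$ groups of size $|F|+1$. Each group supports a unit vector annihilated by all $f\circ J$, $f\in F$. Restrict $J$ to the span of these $n$ vectors. □

## 4. EXISTENCE OF MULTIPLIERS

In this section we assume the following.

**(H)** $Q$ is reflexive and, for some $1<p\le\infty$, $V$ contains the $\ell_p^n$ uniformly. If $p<\infty$, then $Q$ is isomorphic to a subspace of a space $L_p(\mu)$.

For $p<\infty$ we give $Q$ the norm of $L_p(\mu)$. We take $s_0$ and $c$ from Proposition 3.2 and define $m_\delta$ with this $s_0$.

**4.1. Lemma.** For every finite subset $\Xi$ of the unit ball of $Q^*$ and every $\alpha>0$, there are $n$ and a contraction $P\colon Q\to\ell_p^n$ such that
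$$\xi(q)\le\|Pq\|+\alpha\|q\|\qquad\forall\xi\in\Xi,\ q\in Q .$$

Proof. For $p=\infty$ take $Pq=(\xi(q))_{\xi\in\Xi}$. For $p<\infty$ extend each $\xi$ to an element of the unit ball of $L_{p'}(\mu)$, where $1/p+1/p'=1$. Approximate it within $\alpha$ by a simple function $g_\xi$ in that ball. There are disjoint sets $A_1,\dots,A_n$ of finite positive measure such that all $g_\xi$ are constant on each $A_j$ and vanish elsewhere. Put
$$(Pq)_j=\mu(A_j)^{-1/p'}\int_{A_j}q\,d\mu .$$
Hölder's inequality gives $\|P\|\le1$ and $\int g_\xi q\,d\mu\le\|Pq\|$. □

**4.2. Lemma (exchange of a penalty for an operator).** Let $\phi$ be admissible, let $T\colon Q\to V$ have finite rank, and let $q'\in Q$, $v'\in V$, $\varepsilon>0$, $0<\delta\le\frac12$. For $z=(x,q)\in\operatorname{dom}\phi$ write
$$d(z)=q-q',\qquad\Delta(z)=\phi(z)-v'-Td(z),$$
and suppose that
$$m_\delta(\Delta(z))\le\varepsilon\|d(z)\|\qquad\forall z\in\operatorname{dom}\phi.\tag{4.2.1}$$
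Let $\pi(q)=\max_{j\le k}|\zeta_j(q)|$, where $\zeta_1,\dots,\zeta_k$ lie in the unit ball of $Q^*$. Then for every $\eta>0$ there is a finite-rank operator $R\colon Q\to V$ with $\|R\|\le4\varepsilon/(c\delta)$ and
$$m_{\delta/2}\bigl(\Delta(z)-Rd(z)\bigr)+\varepsilon\pi(d(z))\le\eta\qquad\forall z\in\operatorname{dom}\phi.\tag{4.2.2}$$

Proof. Put $M=4\varepsilon/(c\delta)$ and $\alpha=\eta/(2+3\varepsilon)$. Apply Lemma 2.3(d) with $L=\|T\|+M+\varepsilon$. It gives a weakly compact level set $\Gamma$ outside which (4.2.2) holds for every $R$ with $\|R\|\le M$.

For each $z\in\Gamma$ choose $\xi_z$ in the unit ball of $Q^*$ with $\xi_z(d(z))=\|d(z)\|$. By (A1), $z$ has a weak neighbourhood $W_z$ in $\Gamma$ on which
$$\Delta(\cdot)\leqq\Delta(z)+\alpha e,\qquad\xi_z(d(\cdot))\ge\|d(z)\|-\alpha .$$
Finitely many of these, $W_{z_1},\dots,W_{z_l}$, cover $\Gamma$. Since $\Gamma$ is bounded, Lemma 4.1, applied to the $\xi_{z_i}$ and the $\pm\zeta_j$, gives a contraction $P\colon Q\to\ell_p^n$ such that
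$$\|d(z_i)\|\le\|Pd(z)\|+2\alpha,\qquad\pi(d(z))\le\|Pd(z)\|+\alpha\qquad\forall z\in W_{z_i}.\tag{4.2.3}$$

Choose $s_i\in S$ with $s_i(\Delta(z_i))=m(\Delta(z_i))$ for $i=1,\dots,l$. Take $J$ from Proposition 3.2 for
$$F=\{s_0,s_1,\dots,s_l\},\qquad U=\{s\in S\mid s(\Delta(z_i))<s_0(\Delta(z_i))+\alpha,\ i=1,\dots,l\},$$
and set $R=MJP$.

Let $z\in W_{z_i}$, $a=Pd(z)$ and $u=\Delta(z)-Rd(z)$. Then $u\leqq\Delta(z_i)+\alpha e-MJa$. We evaluate this inequality at $s_i$, at $s_0$, and at an $s\in U$ with $s(Ja)\ge c\|a\|$, and obtain
$$\begin{aligned}m(u)&\le m(\Delta(z_i))+\alpha,\\ s_0(u)&\le s_0(\Delta(z_i))+\alpha,\\ m(u)&\le s_0(\Delta(z_i))+2\alpha-cM\|a\| .\end{aligned}$$
Adding these with the weights $1-\delta$, $\delta/2$, $\delta/2$ and using (4.2.1), we get
$$m_{\delta/2}(u)\le m_\delta(\Delta(z_i))+2\alpha-2\varepsilon\|a\|\le\varepsilon\|d(z_i)\|+2\alpha-2\varepsilon\|a\| .$$
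By (4.2.3), $m_{\delta/2}(u)+\varepsilon\pi(d(z))\le2\alpha+3\varepsilon\alpha=\eta$. □

The bound on $\|R\|$ does not depend on $\eta$. This allows the exchange to be repeated infinitely often.

**4.3. Theorem (dense existence of multipliers).** Suppose that (H) holds and $\phi$ is admissible. For every efficient pair $(q_0,v_0)$ and every $\gamma>0$ there is an efficient pair $(\bar q,\bar v)$ with
$$\|\bar q-q_0\|<\gamma,\qquad\|\bar v-v_0\|<\gamma,$$
which has a compact multiplier. If $Q$ is separable, this multiplier can be chosen strict.

Proof. Take $\beta<\gamma$ from Lemma 2.3(c). If $Q$ is separable, let $(\zeta_j)$ be a sequence in the unit ball of $Q^*$ which separates points. Otherwise let all $\zeta_j=0$. Put $\pi_k=\max_{j\le k}|\zeta_j|$.

*The first point.* Let $B=b+\|v_0\|$, so that $\phi-v_0\leqq Be$. Choose $\varepsilon_1>0$ and $0<\delta_1\le\frac12$ with $B/\varepsilon_1\le\beta/2$ and $2\delta_1B\le\beta/2$. Apply Lemma 2.4 at $(q_0,v_0)$ with $\varepsilon_1$, $\delta_1$ and the operator $T_1=0$, obtaining $v_1=\phi(x_1,q_1)$. By (2.4.1),
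$$\varepsilon_1\|q_1-q_0\|\le B,\qquad 0\le(1-\delta_1)m(v_1-v_0)+\delta_1B.$$
Hence
$$\|q_1-q_0\|\le\tfrac\beta2,\qquad v_1\geqq v_0-\tfrac\beta2e.\tag{4.3.1}$$

*The parameters.* For $k\ge1$ set
$$\delta_{k+1}=\frac{\delta_k}4,\qquad\varepsilon_{k+1}=2^{-k}\delta_{k+1}\varepsilon_k,\qquad M_k=\frac{4\varepsilon_k}{c\delta_k},\qquad\theta_k=2^{-k-1}\min(\beta,\varepsilon_k).$$
The $\varepsilon_k$ decrease to zero, and
$$\sum_{j>k}M_j\le\frac8c\,2^{-k}\varepsilon_k,\qquad\sum_{j\ge k}\theta_j\le2\theta_k.\tag{4.3.2}$$
Put $L=\sum_kM_k<\infty$, and choose $\eta_k>0$ with
$$\eta_k+(1+L)\eta_k/\varepsilon_{k+1}\le\theta_k .$$

*The induction.* Suppose that $v_k=\phi(x_k,q_k)$ and a finite-rank operator $T_k$ with $\|T_k\|\le\sum_{j<k}M_j$ satisfy, on $\operatorname{dom}\phi$,
$$m_{\delta_k}\bigl(\phi(x,q)-v_k-T_k(q-q_k)\bigr)\le\varepsilon_k\|q-q_k\|.\tag{4.3.3}$$
For $k=1$ this is (2.4.2). Lemma 4.2 gives a finite-rank operator $T_{k+1}$ with $\|T_{k+1}-T_k\|\le M_k$ and, on $\operatorname{dom}\phi$,
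$$m_{\delta_k/2}\bigl(\phi(x,q)-v_k-T_{k+1}(q-q_k)\bigr)+\varepsilon_k\pi_k(q-q_k)\le\eta_k.\tag{4.3.4}$$
Now apply Lemma 2.4 at $(q_k,v_k)$ with $T_{k+1}$, $\varepsilon_{k+1}$, $\delta_{k+1}$. It gives $v_{k+1}=\phi(x_{k+1},q_{k+1})$ satisfying (4.3.3) for the index $k+1$.

Put $u=v_{k+1}-v_k-T_{k+1}(q_{k+1}-q_k)$. By (2.4.1) and (4.3.4),
$$0\le\varepsilon_{k+1}\|q_{k+1}-q_k\|\le m_{\delta_k/4}(u)\le m_{\delta_k/2}(u)\le\eta_k .$$
Since $m=2m_{\delta_k/4}-m_{\delta_k/2}$, we also have $m(u)\ge-\eta_k$. The choice of $\eta_k$ now yields
$$\|q_{k+1}-q_k\|\le\theta_k,\qquad v_{k+1}\geqq v_k-\theta_ke .$$

*The limit.* The $q_k$ converge in norm to some $\bar q$, and the $T_k$ converge in norm to a compact operator $T$. For $j\ge k$ the points $(x_j,q_j)$ lie in the weakly compact set $\{\phi\geqq v_k-2\theta_ke\}$. So the sequence has a weak cluster point $(x,\bar q)$, which belongs to all these sets. Lemma 2.3(b) gives an efficient pair $(\bar q,\bar v)$ with
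$$\|\bar q-q_k\|\le2\theta_k,\qquad\bar v\geqq v_k-2\theta_ke\qquad\forall k\geq 1.\tag{4.3.5}$$
As $2\theta_1\le\beta/2$, (4.3.1) gives $\|\bar q-q_0\|\le\beta$ and $\bar v\geqq v_0-\beta e$. Hence $\|\bar v-v_0\|<\gamma$.

Fix $(x,q)\in\operatorname{dom}\phi$ and let $w=\phi(x,q)-\bar v-T(q-\bar q)$. By (4.3.5),
$$w\leqq\phi(x,q)-v_k-T_{k+1}(q-q_k)+\kappa_ke,$$
where $\kappa_k=2(1+L)\theta_k+\|T-T_{k+1}\|\,\|q-\bar q\|$. Therefore (4.3.4) gives
$$m(w)+\varepsilon_k\pi_k(q-q_k)\le\eta_k+\kappa_k .$$
By (4.3.2) and the definition of $\theta_k$, we have $(\eta_k+\kappa_k)/\varepsilon_k\to0$. In particular $m(w)\le0$, so $T$ is a multiplier.

If $w\geqq0$, the same inequality shows that $\pi_k(q-q_k)\to0$. Thus $\zeta_j(q-\bar q)=0$ for every $j$. For separable $Q$ this means $q=\bar q$, and then $\phi(x,\bar q)=\bar v$ by efficiency. □

For constrained problems the theorem is a statement about the ordinary Lagrangian.

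**4.4. Corollary (Lagrangian formulation).** Suppose that (H) holds and $Q$ is separable. Let $X_0\subset X$ be weakly compact, let $f\colon X_0\to V$ be weakly upper semicontinuous in the sense of (A1), and let $g\colon X_0\to Q$ be continuous for the weak topologies. Let $x_0$ be an efficient solution of
$$\text{maximize } f(x)\ \text{ subject to } x\in X_0,\ g(x)=0 .$$
Then for every $\gamma>0$ there are $\bar x\in X_0$ and a compact operator $T\colon Q\to V$ such that
$$\|g(\bar x)\|<\gamma,\qquad\|f(\bar x)-f(x_0)\|<\gamma,$$
and $\bar x$ is an efficient solution of the problem of maximizing $f(x)-Tg(x)$ over the whole of $X_0$.

Proof. Put $\phi(x,q)=f(x)$ on the graph of $g$ and $\phi=-\infty$ elsewhere. The graph is weakly compact, so (A1) and (A3) hold, and (A2) follows by a finite covering. Apply Theorem 4.3 at $(0,f(x_0))$ and choose $\bar x$ with $g(\bar x)=\bar q$, $f(\bar x)=\bar v$. Strictness of the multiplier gives the assertion. □

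For example, let $X_0\subset\mathbb R^d$ be compact, let $g_1,\dots,g_n$ be continuous, and let the criteria $f(x,t)$, $t\in[0,1]$, be jointly continuous. The corollary applies with $V=C[0,1]$. The Lagrangian is then $f(x,t)-\sum_i\lambda_i(t)g_i(x)$ with continuous functions $\lambda_i$.

## 5. NECESSITY OF THE CONDITIONS

We say that $(Q,V)$ has the *multiplier property* if, for every reflexive $X$ and every admissible $\phi$, the efficient pairs with a compact multiplier are norm dense in the set of all efficient pairs.

**5.1. Theorem (characterization).**

(a) If $Q\ne\{0\}$ is a Hilbert space, then $(Q,V)$ has the multiplier property if and only if $\dim V=\infty$.

(b) If $Q=L_p(\mu)$ is infinite-dimensional and $1<p<\infty$, then $(Q,V)$ has the multiplier property if and only if $V$ contains the $\ell_p^n$ uniformly.

(c) $(Q,V)$ has the multiplier property for every reflexive $Q$ if and only if $V$ contains the $\ell_\infty^n$ uniformly.

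(d) If $Q$ is not reflexive, then $(Q,V)$ does not have the multiplier property.

Statements (a)–(c) remain true if the multipliers are not required to be compact.

Proof. Sufficiency in (a)–(c) follows from Theorem 4.3, together with Dvoretzky's theorem in case (a). The examples for (a)–(c) below exclude all multipliers, compact or not.

*Necessity in (a).* Let $\dim V<\infty$, put $X=V$ and fix $q^*\in Q\setminus\{0\}$. Define $\phi(x,q)=x$ on the compact set
$$\{(0,0),\,(3e,q^*)\}\cup\{(x,tq^*)\mid |t|\le1,\ \|x\|\le3,\ m(x)\le-1\},$$
and $\phi=-\infty$ elsewhere. This function is admissible, and $(0,0)$ is an isolated efficient pair.

Let $T$ be any operator and $u=Tq^*$. If $\|u\|<2$, then $\phi(3e,q^*)-Tq^*>0$. Otherwise choose $t\in[-1,1]$ with $\|tu\|=2$ and $m(tu)=-2$, and put $x=tu+e$. Then $\phi(x,tq^*)-T(tq^*)=e>0$. So no multiplier exists at $(0,0)$.

In the remaining examples $X=\{0\}$ and $\phi(0,q)=h(q)e$ with a scalar function $h$. Every pair $(\bar q,h(\bar q)e)$ with $h(\bar q)$ finite is efficient, and a multiplier $T$ at such a pair satisfies
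$$h(q)-h(\bar q)\le\|T(q-\bar q)\|\qquad\forall q\in Q.\tag{5.1.1}$$

*Necessity in (b) and (c).* In case (b) put $r=p$. In case (c) put $p=\infty$ and $r=2$. Let $Q_0$ be the $\ell_r$-sum of the spaces $\ell_p^n$, $n\ge1$, with elements $q=(q^{(n)})$. In case (b), $Q_0=\ell_p$ embeds isometrically in $Q$. In case (c), $Q_0$ is reflexive and we take $Q=Q_0$.

Let $\lambda_n$ be the supremum of all $\lambda\ge0$ for which some contraction $J\colon\ell_p^n\to V$ satisfies $\|Ja\|\ge\lambda\|a\|$. If $V$ does not contain the $\ell_p^n$ uniformly, the nonincreasing sequence $\lambda_n$ tends to zero. Put $c_n=\sqrt{\lambda_n}+1/n$ and
$$h(q)=\sum_nc_n\|q^{(n)}\|^r$$
on the closed unit ball of $Q_0$, with $h=-\infty$ elsewhere. Since $c_n\to0$, the series converges uniformly on the ball. So $h$ is weakly continuous there and $\phi$ is admissible.

Suppose that (5.1.1) holds at some $\bar q\in Q_0$ with $\|\bar q\|<\frac12$. Let $a$ be a vector of norm $\frac12$ in the $n$-th summand. For all large $n$, uniformly in $a$,
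$$\|Ta\|\ge c_n\Bigl[\bigl(\tfrac12-\|\bar q^{(n)}\|\bigr)^r-\|\bar q^{(n)}\|^r\Bigr]\ge2^{-r-1}c_n .$$
Hence $\|T\|\lambda_n\ge2^{-r}c_n$ for large $n$. This contradicts $\lambda_n/c_n\le\sqrt{\lambda_n}\to0$.

*Proof of (d).* By the theorem of Singer and Pełczyński [19], a nonreflexive $Q$ contains a bounded basic sequence $(y_n)$ for which some $\xi\in Q^*$ satisfies $\xi(y_n)=1$ for all $n$. For $k\ge1$ put
$$A_k=\{y_n-(1-4^{-k})y_j\mid k\le n<j\},\qquad A=\{0\}\cup\bigcup_kA_k .$$
We have $\xi=4^{-k}$ on $A_k$.

The set $A$ is weakly closed. Indeed, a point $q$ of its weak closure lies in the closed span of $(y_n)$ and is determined by its coordinates. Moreover, $\xi(q)$ is $0$ or some $4^{-k}$.

- If $\xi(q)=4^{-k}$, then $q$ lies in the weak closure of $A_k$. Its coordinates show that $q$ belongs to $A_k$, or equals some $y_n$, or is $0$. The value of $\xi(q)$ excludes the last two cases.
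- If $\xi(q)=0$, then for every $l$ the point $q$ lies in the weak closure of $\{0\}\cup\bigcup_{k\ge l}A_k$. So all its coordinates vanish.

Consequently each $A_k=A\cap\{\xi=4^{-k}\}$ is weakly closed as well.

Set $h=2^{-k}$ on $A_k$, $h(0)=0$ and $h=-\infty$ outside $A$. All upper level sets of $h$ are weakly closed and bounded, so $\phi$ is admissible. The coordinate functionals of $(y_n)$ are uniformly bounded, so $0$ is an isolated point of $A$ in the norm topology.

The multiplier property would therefore give a compact $T$ satisfying (5.1.1) at $\bar q=0$. Pass to a subsequence along which $Ty_n\to u$. Letting $n<j$ tend to infinity along it in
$$2^{-k}\le\|Ty_n-(1-4^{-k})Ty_j\|,$$
we get $2^{-k}\le4^{-k}\|u\|$ for every $k$, which is impossible. □

Thus for $V=C[0,1]$ or $V=L_\infty[0,1]$ the multiplier property is equivalent to the reflexivity of $Q$. For $V=\mathbb R\times\ell_4$, ordered by the cone $\{(t,y)\mid t\ge\|y\|\}$, it holds with $Q=L_2[0,1]$ and $Q=L_4[0,1]$. It fails with $Q=L_3[0,1]$, because $\ell_4$ does not contain the $\ell_3^n$ uniformly (see [1]).

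Theorem 4.3 also has a consequence for arbitrary $V$, including the case of finitely many objectives.

**5.2. Corollary (compact exact penalties).** For every $V$, the following are equivalent.

(i) $Q$ is reflexive.

(ii) For every admissible $\phi$, a dense subset of the efficient pairs consists of pairs $(\bar q,\bar v)$ for which some compact operator $K$ from $Q$ into a Banach space satisfies
$$\bar v+\|K(q-\bar q)\|\,e\not<\phi(x,q)\qquad\forall(x,q)\in\operatorname{dom}\phi .$$

Proof. Assume (i). Embed $V$ as the constant sequences in $\ell_\infty(V)$, ordered coordinatewise. This preserves admissibility and efficiency, and $\ell_\infty(V)$ contains the $\ell_\infty^n$ isometrically. Let $K$ be a multiplier given by Theorem 4.3. Since $K(q-\bar q)\leqq\|K(q-\bar q)\|e$, we obtain (ii).

If $Q$ is not reflexive, the example for Theorem 5.1(d) violates (ii), because its analysis used only (5.1.1) and the compactness of the operator. □

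For $V=\mathbb R$ this is a form of Ekeland's principle. An admissible function on a reflexive space is supported at a dense set of points of its graph by a compact seminorm in place of a multiple of the norm.

**5.3. Remark.** The change of the parameter in Theorem 4.3 is necessary. For $Q=\mathbb R$ and $h(q)=\sqrt q$ on $[0,1]$, inequality (5.1.1) fails at $\bar q=0$ for every $T$. We make no assertion about positivity of the multipliers with respect to an order on $Q$. For reflexive $Q$, pairs $(Q,V)$ covered neither by (H) nor by Theorem 5.1 remain to be classified.
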